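# Contractivity of the Edge Multiscale Hybrid Schwarz Preconditioner for Planar Helmholtz Problems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge multiscale hybrid Schwarz (EMs-HS) iteration of Fu, Gong, Li and Wang is known to contract for Helmholtz problems with constant coefficients. We prove contraction in rough media. In two dimensions, the symmetric diffusion tensor and the wave speed need only be real, measurable, bounded and uniformly positive. We assume regular subdomains of size $O(k^{-1})$, a partition of unity supported well inside them, and a polynomially bounded discrete solution operator. The last assumption holds outside a small set of wavenumbers. The local spaces are modified at the physical boundary. For linear elements on quasi-uniform meshes with $k^{-r}\le h\le k^{-1-\varepsilon}$, the contraction factor falls below any fixed power of $h$ with a coarse space of dimension $O(k^2\log k)$, built without eigenproblems. The main tool is a quantitative unique continuation estimate for planar finite element solutions with measurable coefficients. In three dimensions we obtain dimension $k^{3+o(1)}$ for box subdomains, measurable wave speed and scalar Hölder diffusion.

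## 1 Introduction

Waves in geophysical and composite media travel through coefficients that jump and oscillate far below the wavelength. At large wavenumber $k$ the discrete problems are large and indefinite. A Schwarz method with small subdomains then needs a coarse space that represents both the waves and the medium.

Wavenumber-explicit two-level theory is available for polynomial coarse spaces [11, 12], for localized orthogonal decomposition [17] and for spectral coarse spaces [15]. For $L^\infty$ coefficients, the closest result is that of Ma, Alber, Scheichl and Zhang [19]. They solve local eigenproblems and bound the discrete local error with $j$ eigenfunctions by $\exp(-cj^{1/d})$, which leads to $O(\log^dk)$ functions per subdomain. For the continuous diffusion equation, Hauck, Ma and Peterseim [14] obtain the exponent $1/(d-1)$; they also credit a proof by Jin. These estimates concern optimal spaces. They give no information on spaces with prescribed boundary data.

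Edge multiscale spaces [10] are of the latter kind: they consist of local solutions with piecewise linear boundary values. Such solutions are also used computationally in [2]. Fu, Gong, Li and Wang [9] combine them with the RAS-imp preconditioner. They prove contraction for $k^{-3}\lesssim h\lesssim k^{-3/2}$ at a level $\ell$ of about $2\log_2k$, or at the finest level if that is smaller. Their coarse dimension is $\min\{k^{3d-2},k^{-1/2}h^{-d}\}$. With a modified impedance condition and a finer mesh, Fu, Gong, Li and Liao [8] reach $\ell\approx(\frac12+\varepsilon)\log_2k$. Both proofs use constant coefficients and $H^2$ regularity, so neither covers the heterogeneous experiments in [9].

In the plane, Theorem 1 removes all regularity of the coefficients, the convexity of the domain and the lower bound on $h$. Put $L=\log(1/h)$. Under Assumptions 1–3, for each $\tau>0$ and small $h$, the contraction factor is at most $h^\tau$ at the following levels.

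| Setting | Sufficient level |
|---|---|
| $d=2$, measurable coefficients, interior subdomains | $\log_2L+O(1)$ |
| $d=2$, measurable coefficients, boundary subdomains | $O(\sqrt L)$ |
| $d=3$, measurable wave speed, scalar Hölder diffusion, box subdomains | $O(\sqrt L)$ |

When $L\simeq\log k$, an interior planar subdomain therefore needs only $O(\log k)$ prescribed boundary functions. This improves on the $O(\log^2k)$ eigenfunctions of [19], and it attains for the discrete Helmholtz problem the order that [14] gives for optimal spaces.

Two design choices differ from [9]. The partition of unity must vanish near the artificial boundary, which [9] allows but does not require. On the physical boundary, our local functions satisfy the impedance condition and we add their conjugates. Remark 2 treats the Dirichlet local problems of [9] instead.

The proof starts from the duality behind quantitative Runge approximation [22]. It reduces the problem to showing that a solution is small near the boundary if it vanishes there and its flux annihilates the edge space. Finite element Carleman estimates [18] need a continuous Carleman estimate and $H^2$ regularity, which are not available here. Arguments on planar graphs [4] need positive conductances, which a stiffness matrix need not have.

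We instead discretize the classical fact that a planar solution and its stream function form a quasiregular map [3, 25]. The discrete stream function lives on edges, as in [1]. We assign a hexagon to each triangle, in the spirit of the rectangle tilings of [5]. This gives a discrete form of the $\log\log$ energy estimate used in proofs of Reshetnyak's theorem [20]. About $L$ near-zeros on the boundary then have capacity of order one, which is the scaling of Cioranescu and Murat [6].

Sections 2–4 describe the problem, the iteration and the coarse space, and Section 5 contains the analysis. We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the $L^2(S)$ product and norm, and $\|v\|_V^2=\|\nabla v\|^2+k^2\|v\|^2$. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, the constants of Assumption 1, and the regularity of the meshes and of the decomposition.

## 2 The heterogeneous Helmholtz equation and its discretization

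Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, and let $k\ge1$. The problem
$$-\nabla\cdot(\kappa\nabla u)-k^2nu=f\ \text{ in }\Omega,\qquad \kappa\nabla u\cdot\mathbf n+\mathrm iku=g\ \text{ on }\partial\Omega$$
has the sesquilinear form
$$a(u,v)=(\kappa\nabla u,\nabla v)-k^2(nu,v)+\mathrm ik(u,v)_{\partial\Omega}.$$

**Assumption 1 (Coefficients).** The symmetric matrix $\kappa$ and the scalar $n$ are real and measurable. The eigenvalues of $\kappa$ and the values of $n$ lie in $[\Lambda^{-1},\Lambda]$. If $d=3$, then $\kappa$ is scalar and $\|\kappa\|_{C^{0,\theta}}\le\Lambda$ for some $\theta\in(0,1]$.

The form satisfies
$$|a(u,v)|\lesssim\|u\|_V\|v\|_V,\qquad \Re a(v,v)\ge\Lambda^{-1}\|v\|_V^2-2\Lambda k^2\|v\|^2,\qquad a(u,v)=a(\bar v,\bar u).\tag{2.1}$$
Let $V_h$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh $\mathcal T_h$. Its nodal basis is $\{\varphi_x\}$ and its nodal interpolant is $\Pi_h$. Define $A:V_h\to V_h'$ by $\langle Au,v\rangle=a(u,v)$.

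**Assumption 2 (Discrete stability).** For some fixed $m\ge0$, every $u\in V_h$ with $a(u,\phi)=(f,\phi)$ for all $\phi\in V_h$ satisfies $\|u\|\le h^{-m}\|f\|$.

For $\kappa=I$, $n=1$, convex $\Omega$ and small $k^3h^2$, Wu [24] proves $\|u\|_V\lesssim\|f\|$. So the assumption holds in the setting of [9]. In general it holds for most $k$, as for the continuous problem [16]. The following proof uses the triangularization argument of Davies and Simon [7].

**Lemma 1.** *Fix the mesh and the coefficients. The set of $k\ge1$ for which Assumption 2 fails has measure $\lesssim h^{m-2d}$.*

*Proof.* In a real basis that is orthonormal for $(n\,\cdot,\cdot)$, the equation reads $(S^2-k^2+\mathrm ikB)\mathbf u=\mathbf f$ with symmetric $S,B\ge0$. Hence
$$(Y-k)\begin{pmatrix}S\mathbf u\\k\mathbf u\end{pmatrix}=\begin{pmatrix}0\\\mathbf f\end{pmatrix},\qquad Y=\begin{pmatrix}0&S\\S&\mathrm iB\end{pmatrix}.$$
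Let $\Delta=\operatorname{dist}(k,\operatorname{spec}Y)>0$ and $X=(Y-k)^{-1}$. The Hermitian matrix $\Im X=-X(\Im Y)X^*$ is semidefinite. In a Schur basis, $X$ is triangular with diagonal entries of modulus at most $1/\Delta$. Semidefiniteness then bounds all its entries by $2/\Delta$.

Thus $\|u\|\lesssim h^{-d}\Delta^{-1}\|f\|$. The assumption can fail only within distance $O(h^{m-d})$ of the $O(h^{-d})$ eigenvalues of $Y$. ∎

## 3 The hybrid Schwarz method

Let $\{\Omega_i\}$ be an overlapping cover of $\Omega$ by unions of fine elements.

**Assumption 3 (Decomposition).**

(a) Each $\overline\Omega_i$ is the image of $[0,H]^d$ under a uniformly bi-Lipschitz map $\Psi_i$. Each open side is mapped either into $\partial\Omega$ (a *physical* side) or into $\Omega$ (an *artificial* side). The union $\gamma_i$ of the closed artificial sides is nonempty. If $d=3$, then $\Psi_i$ is affine and $\Omega_i$ is a rectangular box.

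(b) Each point lies in boundedly many subdomains. There are $\chi_i\in V_h$ with $0\le\chi_i\le1$, $\sum_i\chi_i=1$ and $|\nabla\chi_i|\lesssim H^{-1}$. Their supports $\omega_i\subset\overline\Omega_i$ satisfy $\operatorname{dist}(\omega_i,\gamma_i)\gtrsim H$.

(c) We have $kH\le c_0$, and $h\le H^{1+\nu}$ for some fixed $\nu>0$.

Here $c_0\le1$ is a sufficiently small constant, depending on the same data as the constants in $\lesssim$. A subdomain without physical sides is called *interior*.

### 3.1 The one-level preconditioner

Let $V_{h,i}=V_h|_{\Omega_i}$, and let $A_i$ be the operator of the local impedance form
$$a_i(u,v)=(\kappa\nabla u,\nabla v)_{\Omega_i}-k^2(nu,v)_{\Omega_i}+\mathrm ik(u,v)_{\partial\Omega_i}.$$
Let $R_i^T:V_{h,i}\to V_h$ be extension by zero nodal values, let $R_i$ be its dual, and put $\tilde R_i^Tw=\Pi_h(\chi_iw)$. Comparing nodal values on each element gives
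$$\|\tilde R_i^Tw\|_V\lesssim\min\big\{h^{-1}\|w\|_{\omega_i},\ \|\nabla w\|_{\Omega_i}+H^{-1}\|w\|_{\Omega_i}\big\}.\tag{3.1}$$
The RAS-imp preconditioner is $B_{\rm RAS}=\sum_i\tilde R_i^TA_i^{-1}R_i$. We write $Q_i=A_i^{-1}R_iA$.

### 3.2 The two-level preconditioner

Given a subspace $V_{h,0}\subset V_h$ with inclusion $R_0^T$, set $A_0=R_0AR_0^T$ and $Q_0=R_0^TA_0^{-1}R_0A$. As in [9], define
$$B_{\rm hybrid}=B_{\rm RAS}+R_0^TA_0^{-1}R_0(I-AB_{\rm RAS}).$$
Since $\sum_i\tilde R_i^T(v|_{\Omega_i})=v$, the error operator is
$$(I-B_{\rm hybrid}A)v=(I-Q_0)\sum_i\tilde R_i^Tv_i^\partial,\qquad v_i^\partial=v|_{\Omega_i}-Q_iv.\tag{3.2}$$
We also need the spaces
$$V_i^0=\{\phi\in V_{h,i}:\phi|_{\gamma_i}=0\},\qquad V_i^\partial=\{w\in V_{h,i}:a_i(w,\phi)=0\ \ \forall\phi\in V_i^0\}.$$

**Lemma 2.** *We have $|a_i(w,w)|\gtrsim\|w\|_{V(\Omega_i)}^2$ on $V_{h,i}$. Moreover, $v_i^\partial\in V_i^\partial$ and $\|v_i^\partial\|_{\Omega_i}\lesssim h^{-1}\|v\|_V$.*

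*Proof.* Friedrichs' inequality gives
$$k^2\|w\|^2\lesssim(kH)^2\|\nabla w\|^2+kH\,\Im a_i(w,w).$$
For small $c_0$, the first claim follows by adding the real and imaginary parts of $a_i(w,w)$.

For $\phi\in V_i^0$ we have $a_i(Q_iv,\phi)=a(v,R_i^T\phi)=a_i(v,\phi)$, which is the second claim. The third follows from
$$\|Q_iv\|_{\Omega_i}^2\lesssim|a(v,R_i^TQ_iv)|\lesssim h^{-1}\|v\|_V\|Q_iv\|_{\Omega_i}.\qquad∎$$

## 4 Coarse space

Give each subdomain a level $\ell=\ell_i$ with $h_\ell:=2^{-\ell}H\gtrsim h$. The edge space $E_{i,\ell}\subset V_{h,i}|_{\gamma_i}$ is defined as follows.

- If $d=2$, cut $\gamma_i$ at fine nodes into arcs of length $\simeq h_\ell$. Then $E_{i,\ell}$ consists of the continuous functions that are linear in arclength on each arc. For dyadically divided straight sides, this is the hierarchical space of [9].
- If $d=3$, assume as in [8] that $\mathcal T_h|_{\Omega_i}$ refines a shape-regular, quasi-uniform simplicial mesh of size $h_\ell$. Then $E_{i,\ell}$ is the trace on $\gamma_i$ of its linear elements.

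Put
$$W_i=\{w\in V_{h,i}:w|_{\gamma_i}\in E_{i,\ell}\},\qquad V_{i,\ell}=W_i\cap V_i^\partial.$$
By Lemma 2, each edge function has exactly one extension in $V_{i,\ell}$, and $W_i=V_i^0\oplus V_{i,\ell}$. The coarse space is
$$V_{h,0}=\sum_i\tilde R_i^T\big(V_{i,\ell_i}+\overline{V_{i,\ell_i}}\big).\tag{4.1}$$
On interior subdomains the local equations are real, so conjugation adds nothing there.

## 5 Convergence analysis

We first prove that $V_{i,\ell}$ approximates $V_i^\partial$ on $\omega_i$ to any power of $h$. Contraction then follows by the argument of Schatz [23], as in [9, 15].

### 5.1 Approximation properties of the local space

Fix $i$ and write $D,\gamma,V^0,W$ for $\Omega_i,\gamma_i,V_i^0,W_i$. Distances in $\overline D$ are measured in the maximum norm, using the parameter square if $d=2$ and the axes of the box if $d=3$.

Let $D_r(x)$ be the closed ball and $\sigma_r(x)$ the sphere of radius $r$ in $\overline D$. All radii are at most $c_1H$. The constant $c_1<1/2$ is so small that no ball meets two opposite sides and no ball centred on $\gamma$ meets $\omega_i$. We write $V^0(D_r)$ and $W(D_r)$ for the subspaces of functions supported in $D_r$. Every fine element has diameter less than $C_1h$.

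#### 5.1.1 Discrete a priori estimates in the plane

Let $d=2$. Each $D_r(x)$ is a parameter rectangle with aspect ratio at most two. The curve $\sigma_r(x)$ is connected, and it meets $\gamma$ whenever $D_r(x)$ does.

For numbers $g_T\ge0$ on the closed triangles of $D$, put $g(\sigma)=\sum_{T\cap\sigma\ne\emptyset}g_T$. We use three facts.

**(F1)** Suppose that $|X_T-X_{T'}|\lesssim g_T+g_{T'}$ whenever $T$ and $T'$ share an edge. Then $X_T$ varies by $\lesssim g(\sigma)$ over the triangles meeting a compact connected set $\sigma$. This holds because those triangles are connected through edges.

**(F2)** For $r\ge C_1h$ there is $t\in(r,2r)$ with
$$g(\sigma_t)^2\lesssim\sum_{T\cap(D_{2r}\setminus D_r)\ne\emptyset}g_T^2.$$
To see this, average over $t$ and apply the Cauchy–Schwarz inequality. There are $O(r^2/h^2)$ such triangles, and each meets $\sigma_t$ for a fraction $O(h/r)$ of the radii.

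**(F3)** Suppose that $u\in H^1(D_R)$ satisfies $\|\nabla u\|_{D_r(x)\cap D_R}\lesssim(r/R)^\alpha$ for all $x\in D_R$ and $r\le R$, with $\alpha>0$ fixed. Then $\operatorname{osc}_{D_R}u\lesssim1$. This is Morrey's theorem [13, Section 7.9].

For a given $z$, put $G_T=\|\nabla z\|_T$. Note that $G_T\simeq\operatorname{osc}_Tz$.

**Lemma 3.** *There is $\alpha\in(0,1)$ with the following property. Let $D_r=D_r(x)$ with $x\in\overline D$. Let $z\in V^0$ be real and satisfy $(\kappa\nabla z,\nabla\phi)=(f,\phi)$ for all $\phi\in V^0(D_R)$. Put $M=\|\nabla z\|_{D_R}+R\|f\|_{D_R}$. Then*
$$\|\nabla z\|_{D_t}\lesssim G(\sigma_t)+t\|f\|_{D_R}\qquad(C_1h\le t\le R-C_1h),\tag{5.1}$$
$$\|\nabla z\|_{D_r}\lesssim(r/R)^\alpha M\quad(0<r\le R),\qquad\operatorname{osc}_{D_{R/2}}z\lesssim M.\tag{5.2}$$

*Proof.* Let $c$ be a value of $z$ on $\sigma_t$, with $c=0$ if $D_t$ meets $\gamma$. By (F1), $|z-c|\lesssim G(\sigma_t)$ on all triangles meeting $\sigma_t$.

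Let $\phi\in V^0(D_R)$ equal $z-c$ at the nodes in $D_t$ and zero at the others. On the triangles meeting $\sigma_t$ we have $\|\nabla\phi\|_T\lesssim G(\sigma_t)$. On the remaining triangles, $\nabla\phi$ equals $\nabla z$ inside $D_t$ and zero outside. Testing with $\phi$ and using Friedrichs' inequality gives
$$\|\nabla z\|_{D_t}^2\lesssim G(\sigma_t)^2+\|f\|_{D_R}\|\phi\|,\qquad\|\phi\|\lesssim t\big(\|\nabla z\|_{D_t}+G(\sigma_t)\big).$$
This proves (5.1).

Put $\mathcal E(r)=\|\nabla z\|_{D_r}^2$. For $C_1h\le r\le R/5$, choose $t\in(2r,4r)$ by (F2). Then
$$\mathcal E(r)\lesssim\mathcal E(5r)-\mathcal E(r)+r^2\|f\|_{D_R}^2.$$
Filling the hole gives $\mathcal E(r)\le\vartheta\mathcal E(5r)+r^2\|f\|_{D_R}^2$ with a fixed $\vartheta\in(1/25,1)$. For $r\le r'\lesssim h$ we have $\mathcal E(r)\lesssim(r/r')^2\mathcal E(r')$, because $\nabla z$ is piecewise constant. Iteration gives the first bound in (5.2). Applying it at all centres in $D_{R/2}$ and using (F3) gives the second. ∎

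#### 5.1.2 Unique continuation from the edge moments

**Proposition 1.** *Let $d=2$, $y\in\gamma$ and $D_r=D_r(y)$. Suppose that $s\ge h$ and $s/h_\ell\ge\log(s/h)$. Let $z\in V^0$ be real with $\|\nabla z\|_{D_{10s}}\le1$, and suppose that, for some $\mu\ge0$,*
$$(\kappa\nabla z,\nabla\phi)=0\quad\forall\phi\in V^0(D_{10s}),\qquad|(\kappa\nabla z,\nabla\phi)|\le\mu\|\nabla\phi\|\quad\forall\phi\in W(D_{10s}).$$
*Then*
$$\|\nabla z\|_{D_s}\lesssim(h/s+\mu s/h_\ell)^\beta,$$
*where $\beta\in(0,1)$ depends only on the same data as the implied constant.*

*Proof.* Put $\epsilon=(h/s)^{\alpha/2}+\mu s/h_\ell$. It suffices to prove $\|\nabla z\|_{D_s}\lesssim\epsilon^c$ for some $c>0$. We may assume that $\epsilon$ is small, so that $s/h$ and $s/h_\ell$ are large. By (5.2),
$$\|\nabla z\|_{D_r(x)}\lesssim(r/s)^\alpha\quad(x\in D_{9s},\ r\le s),\qquad G_T\lesssim\epsilon^2\quad(T\subset D_{9s}).\tag{5.3}$$

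*Step 1: the stream function.* Orient each $\partial T$ counterclockwise. We seek numbers $q_e$ on the edges such that
$$q_{e'}-q_e=(\kappa\nabla z,\nabla\varphi_x)_T\tag{5.4}$$
whenever $e$ arrives at the vertex $x$ of $T$ and $e'$ leaves it.

These increments sum to zero around each triangle, since $\sum_x\varphi_x=1$. They also sum to zero around each interior node in $D_{9s}$, by the equation. Since $D_{9s}$ is simply connected, summing them along paths defines $q_e$, up to a constant, on all triangles in $D_{8s}$.

For each such $T$ choose a vertex $x$ and an edge $e$, and put $\xi_T=(z(x),q_e)\in\mathbb R^2$. For triangles sharing an edge,
$$|\xi_T-\xi_{T'}|\lesssim G_T+G_{T'}.\tag{5.5}$$

*Step 2: boundary values.* Regard $q$ as a piecewise constant function on $\partial D$. By (5.4), its jump at a boundary node $x$ is $(\kappa\nabla z,\nabla\varphi_x)_D$. So $q$ is constant on the part of a physical side that lies in $D_{7s}$. Summation by parts gives
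$$(\kappa\nabla z,\nabla\phi)=-\int_{\partial D}q\,\mathrm d\phi\qquad\forall\phi\in W(D_{7s}).$$

Each hat function of $E_{i,\ell}$ has an extension $\phi\in W$ with support of diameter $O(h_\ell)$ and $\|\nabla\phi\|\lesssim1$. It is obtained by interpolating a Lipschitz extension. Testing with it shows that the means of $q$ on consecutive arcs differ by $O(\mu)$. At an endpoint of $\gamma$, the same test compares the mean on the last arc with the constant on the physical side.

The ball $D_{6s}$ meets at most one physical side. If it meets one, normalize $q$ to vanish there. Otherwise give $q$ mean zero on an arc containing $y$. In both cases the mean on every arc meeting $D_{6s}$ is $O(\mu s/h_\ell)$. The jumps of $q$ are $O(\epsilon^2)$, and $z=0$ on $\gamma$. Hence
$$\text{each such arc contains an edge of a triangle }T\text{ with }|\xi_T|\lesssim\epsilon.\tag{5.6}$$

Average the $\xi_T$ at the nodes to obtain a continuous piecewise linear map. By (5.3) and (5.5), (F3) applies to this map. Together with (5.6), it gives a constant $M_0$ with $|\xi_T|\le M_0$ for all $T\subset D_{5s}$.

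*Step 3: a logarithmic energy bound.* For $\xi=(p,q)$ with $|\xi|\le M_0+1$, define
$$\langle\xi\rangle=(|\xi|^2+\epsilon^2)^{1/2},\qquad U=1+\log\frac{M_0+2}{\langle\xi\rangle}\ge1,\qquad\Theta=\frac{p\,\mathrm dq-q\,\mathrm dp}{\langle\xi\rangle^2U}.$$
Differentiation gives $\mathrm d\Theta=\rho\,\mathrm dp\wedge\mathrm dq$, where
$$\rho=\frac{2\epsilon^2U+|\xi|^2}{\langle\xi\rangle^4U^2}\ge\frac1{\langle\xi\rangle^2U^2}.$$
The logarithms of $\rho$, $\langle\xi\rangle$ and $U$ have gradients $O(1/\epsilon)$. These three functions therefore change by a factor $1+O(\epsilon)$ over distances $O(\epsilon^2)$.

Put $U_T=U(\xi_T)$ and $g_T=G_T/(\langle\xi_T\rangle U_T)$. We claim that
$$\sum_{T\cap D_{3s}\ne\emptyset}g_T^2\lesssim1.\tag{5.7}$$

To each $T$ we assign a closed, possibly self-intersecting hexagon $P_T$ by following $\partial T$.

- An edge $e$ from $x$ to $x'$ gives the horizontal segment from $(z(x),q_e)$ to $(z(x'),q_e)$.
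- A vertex $x$ between $e$ and $e'$ gives the vertical segment from $(z(x),q_e)$ to $(z(x),q_{e'})$.

The hexagon lies within $O(G_T)$ of $\xi_T$, and its winding number is bounded by three in modulus. By (5.4), its signed area is
$$\oint_{P_T}p\,\mathrm dq=\sum_{x\in T}z(x)(\kappa\nabla z,\nabla\varphi_x)_T=(\kappa\nabla z,\nabla z)_T\ge\Lambda^{-1}G_T^2.$$
Green's formula with winding numbers now gives
$$\oint_{P_T}\Theta\ge(\Lambda^{-1}-C\epsilon)\,\rho(\xi_T)\,G_T^2\gtrsim g_T^2.\tag{5.8}$$
Also, the integral of $\Theta$ over each single segment is $O(g_T)$.

Let $\eta\ge0$ equal one on $D_{3s}$ and vanish outside $D_{4s}$, with $|\nabla\eta|\lesssim1/s$. Weight the integral over each segment by the value of $\eta^2$ at the corresponding vertex or edge midpoint. The weighted sum over all segments of all hexagons is zero, for the following reasons.

- The two segments belonging to an interior edge cancel.
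- The segments belonging to a node outside $\gamma$ form a closed path on one vertical line.
- The segments belonging to edges or nodes on $\gamma$ lie on $\{p=0\}$, and those belonging to physical edges lie on $\{q=0\}$. The form $\Theta$ vanishes along both lines.

On $P_T$ the weights differ from $\eta_T^2:=\max_T\eta^2$ by $O(\eta_Th/s)$. Only $O(s^2/h^2)$ triangles contribute, so (5.8) yields
$$\sum_T\eta_T^2g_T^2\lesssim\frac hs\sum_T\eta_Tg_T\lesssim\Big(\sum_T\eta_T^2g_T^2\Big)^{1/2}.$$
This proves (5.7).

*Step 4: a path from a near-zero.* Take an artificial side containing $y$. By (5.6), it contains $K\simeq s/h_\ell$ points of $D_{s/2}$ that are at least $h_\ell$ apart and lie in triangles with $|\xi_T|\lesssim\epsilon$.

Choose one of these points uniformly at random, and draw a ray $\lambda$ from it in the parameter square. Its angle with the inner normal is uniform in $(0,\pi/4)$, and it leans towards the end of the side farther from $y$. Stop the ray on $\sigma_{2s}$. It does not leave the square before then.

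Let $\pi_T$ be the probability that $\lambda$ meets $T$, and let $u$ be the distance from $T$ to the side. At most $O(1+u/h_\ell)$ starting points can reach $T$, each with conditional probability $O(h/(h+u))$. Hence
$$\pi_T\lesssim\frac1K\Big(\frac h{h+u}+\frac h{h_\ell}\Big).$$
For each $j\lesssim s/h$, a ray meets $O(1)$ triangles with $jh\le u<(j+1)h$. The hypothesis on $s/h_\ell$ therefore gives
$$\sum_T\pi_T^2=\mathbb E\sum_{T\cap\lambda\ne\emptyset}\pi_T\lesssim\frac{\log(s/h)+s/h_\ell}K\lesssim1.$$
By (5.7), $\mathbb E\,g(\lambda)=\sum_T\pi_Tg_T\lesssim1$. Fix a ray with $g(\lambda)\lesssim1$.

*Step 5: conclusion.* By (F2) and (5.7), there is $t\in(s,2s)$ with $g(\sigma_t)\lesssim1$. The set $\lambda\cup\sigma_t$ is connected. Since $|\nabla\log U|\le1/(\langle\xi\rangle U)$, (5.5) and (F1) show that $\log U_T$ varies by $O(1)$ along this set.

At the starting point, $U_T\ge\frac12\log(1/\epsilon)$. Hence $U_T\gtrsim\log(1/\epsilon)$ on every triangle meeting $\sigma_t$. On these triangles,
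$$\langle\xi_T\rangle U_T\lesssim U_Te^{-U_T}\lesssim\epsilon^c.$$
Therefore $G(\sigma_t)\lesssim\epsilon^cg(\sigma_t)\lesssim\epsilon^c$, and (5.1) completes the proof. ∎

#### 5.1.3 Local estimates for the Helmholtz form

**Lemma 4.** *Let $h$ be small, $y\in\gamma$, $D_r=D_r(y)$ and $h_\ell L\le s\le c_1H/128$. Let $z\in V^0$ satisfy $a_i(z,\phi)=0$ for all $\phi\in W(D_{128s})$. Then, for a fixed $\beta\in(0,1)$,*
$$\|\nabla z\|_{D_s}\lesssim\vartheta(s)^\beta\|\nabla z\|_{D_{128s}},\qquad
\vartheta(s)=\begin{cases}h/s,&d=2,\ D\text{ interior},\\ h/s+ks^2/h_\ell,&d=2,\ D\text{ not interior},\\ h_\ell/s+ks+s^\theta,&d=3.\end{cases}$$

*Proof.* Normalize $\|\nabla z\|_{D_{128s}}=1$. Both $z$ and the test functions vanish on a side of $D_{128s}$. The Friedrichs and trace inequalities therefore give
$$|(\kappa\nabla z,\nabla\phi)|\lesssim ks\|\nabla\phi\|\qquad\forall\phi\in W(D_{128s}).\tag{5.9}$$

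*Case 1: $d=2$ and $D$ is interior.* We remove the mass term exactly by a discrete ground state transform. On $V^0\times V_{h,i}$, the form $a_i$ coincides with the real form $b(u,v)=(\kappa\nabla u,\nabla v)-k^2(nu,v)$. So we may take $z$ real.

Let $w\in V^0(D_{96s})$ solve $b(1+w,\phi)=0$ for all $\phi\in V^0(D_{96s})$, and put $\psi=1+w$. Coercivity gives $\|\nabla w\|\lesssim(ks)^2$. Apply (5.2) with $f=k^2n\psi$ and with $f=k^2nz$. Since $w(y)=z(y)=0$, we obtain
$$|w|\lesssim(ks)^2,\qquad|z|\lesssim1\qquad\text{on }D_{48s}.$$
Let $\tilde z\in V^0$ have nodal values $z/\psi$ in $D_{48s}$ and zero elsewhere. Comparing nodal differences gives $\|\nabla\tilde z\|_{D_{40s}}\lesssim1$.

Let $b^T_{xx'}$ be the element matrices of $b$. At every node $x\in D_{40s}$, either $b(\psi,\varphi_x)=0$ or $\tilde z(x)=0$. Expanding the products therefore gives, for $\phi\in W(D_{40s})$,
$$b(z,\Pi_h(\psi\phi))=-\frac12\sum_T\sum_{x,x'\in T}b^T_{xx'}\psi_x\psi_{x'}(\tilde z_x-\tilde z_{x'})\overline{(\phi_x-\phi_{x'})}=(\tilde\kappa\nabla\tilde z,\nabla\phi),$$
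where
$$\tilde\kappa|_T=-\frac1{2|T|}\sum_{x,x'\in T}b^T_{xx'}\psi_x\psi_{x'}\,(x-x')\otimes(x-x').$$
For $k=0$ and $\psi=1$, this matrix is the mean of $\kappa$ over $T$. On $D_{40s}$ it thus differs from that mean by $O(k^2s^2)$. For small $c_0$, its eigenvalues lie in $[(2\Lambda)^{-1},2\Lambda]$.

Because $\psi=1$ on $\gamma$, we have $\Pi_h(\psi\phi)\in W(D_{40s})$. Hence $(\tilde\kappa\nabla\tilde z,\nabla\phi)=0$. Proposition 1, with $4s$ in place of $s$ and $\mu=0$, gives $\|\nabla\tilde z\|_{D_{4s}}\lesssim(h/s)^\beta$. By (5.2), the same bound holds for $\max_{D_{2s}}|\tilde z|$. Since $z=\Pi_h(\psi\tilde z)$ near $D_s$, the claim follows.

*Case 2: $d=2$ and $D$ is not interior.* Let $w$ be the projection of $z$ onto $V^0(D_{10s})$ with respect to $(\kappa\nabla\cdot,\nabla\cdot)$. By (5.9), $\|\nabla w\|\lesssim ks$. After division by a constant, the real and imaginary parts of $z-w$ satisfy the hypotheses of Proposition 1 with $\mu\simeq ks$. Since $ks\le\min\{1,ks^2/h_\ell\}$, the claim follows.

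*Case 3: $d=3$.* We may assume that $\vartheta=\vartheta(s)\le1$. Rescale so that $s=1$ and $y=0$. For $\phi\in C_c^\infty((-100,100)^3)$, the interpolant on the level-$\ell$ mesh belongs to $W(D_{128})$. Inserting it in (5.9) and freezing $\kappa$ at $y$ gives
$$|(\nabla z,\nabla\phi)_D|\lesssim\vartheta\|\phi\|_{H^2}.$$

Reflect $z$ evenly in the physical faces that meet $D_{20}$, and extend it by zero across the artificial faces. The result $Z$ has norm $O(1)$ in $H^1(B)$, where $B$ is the Euclidean ball $B(0,20)$, and it vanishes on a half-ball. Summing the last inequality over the reflections of $\phi$ gives
$$|(Z,\Delta\phi)_B|\lesssim\vartheta\|\Delta\phi\|_B\qquad\forall\phi\in C_c^\infty(B).$$
By orthogonal projection and Weyl's lemma, there is a harmonic function $u$ with $\|Z-u\|_B\lesssim\vartheta$.

Choose $y'$ with $|y'|=1$ and $Z=0$ on $B(y',1)$. Hadamard's three-ball inequality gives, for an absolute $c\in(0,1)$,
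$$\|u\|_{B(y',6)}\le\|u\|_{B(y',1)}^c\|u\|_{B(y',18)}^{1-c}\lesssim\vartheta^c.$$
Thus $\|z\|_{D_2}\lesssim\vartheta^c$.

Finally, test (5.9) with $\Pi_h(\eta z)$, where $\eta\ge0$ is smooth, equals one on $D_1$ and vanishes outside $D_2$. The interpolation error is $O(\vartheta)$ in $H^1$, because $z$ is piecewise linear. We obtain $\|\nabla z\|_{D_1}^2\lesssim\|z\|_{D_2}+\vartheta\lesssim\vartheta^c$. ∎

For a constant $C_*$, consider the level condition
$$\ell_i\ge\begin{cases}\log_2L+C_*,&\text{if }d=2\text{ and }\Omega_i\text{ is interior},\\ C_*\sqrt L,&\text{otherwise}.\end{cases}\tag{5.10}$$
Such levels are compatible with $h_\ell\gtrsim h$ for small $h$, because $h/H\le h^{\nu/(1+\nu)}$.

**Proposition 2 (Local approximation).** *Let Assumptions 1 and 3 hold. For each $\tau>0$ there are $C_*$ and $h_0$ such that (5.10) and $h\le h_0$ imply*
$$\min_{w\in V_{i,\ell}}\|v-w\|_{\omega_i}\le h^\tau\|v\|_{\Omega_i}\qquad\forall v\in V_i^\partial.$$

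*Proof.* Let $w$ be a minimizer and put $g=(v-w)\mathbf 1_{\omega_i}$. Let $z\in V^0$ solve $a_i(\phi,z)=(\phi,g)$ for all $\phi\in V^0$. By Lemma 2, $\|\nabla z\|_D\lesssim\|g\|$.

Both sides of this equation vanish for $\phi\in V_{i,\ell}$, so it holds on all of $W$. By the symmetry in (2.1), Lemma 4 applies to $\bar z$ at every $y\in\gamma$. We iterate it over radii $s_j=128^js_0$, $0\le j\le J$, to obtain
$$\|\nabla z\|_{D_{s_0}(y)}\le h^{\tau+d+2}\|\nabla z\|_D.\tag{5.11}$$

For an interior planar subdomain, take $s_J=c_1H$. The product of the factors is at most $C_J(h/H)^{\beta J}$. This gives (5.11) for a fixed $J=J(\tau,\nu)$ and small $h$. The requirement $s_0\ge h_\ell L$ is the first line of (5.10), with $2^{C_*}\ge128^J/c_1$.

In the other cases, take $s_0=h_\ell L$ and $J=\lceil C'\sqrt L\rceil$. Choose $C_*$ so that $2^{-\ell}\le e^{-12J}$. For small $h$ we have $L^2\le e^J$, and then
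$$s_J\le e^{-6J}H,\qquad ks_J^2/h_\ell\le e^{-J},\qquad h/s_j\lesssim h_\ell/s_j\le128^{-j}.$$
Hence $\vartheta(s_j)\lesssim e^{-cj}$ for a fixed $c>0$. The product of the factors is at most $C^Je^{-c\beta J(J-1)/2}$, which gives (5.11) for large $C'$.

Now write $v=v^0+v^\gamma$, where $v^0\in V^0$ and $v^\gamma$ carries only the nodal values on $\gamma$. Since $v\in V_i^\partial$ and $v^\gamma$ vanishes on $\omega_i$,
$$\|g\|^2=(v^0,g)=a_i(v^0,z)=-a_i(v^\gamma,z).$$
Only the $O(h^{-d})$ elements touching $\gamma$ contribute to the last term, and each contributes $\lesssim h^{-1}\|v\|_T\|\nabla z\|_T$. By (5.11), $\|g\|\lesssim h^{\tau+1}\|v\|_D$. This proves the claim for small $h$. ∎

### 5.2 Contractivity of $I-B_{\rm hybrid}A$

**Lemma 5 (Global approximation).** *Let Assumptions 1–3 hold. For each $\tau>0$ there are $C_*$ and $h_0$ such that (5.10) and $h\le h_0$ imply the following.*

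*(a) If $v_i\in V_i^\partial$ for all $i$, then $\operatorname{dist}_V\big(\sum_i\tilde R_i^Tv_i,V_{h,0}\big)\le h^\tau\max_i\|v_i\|_{\Omega_i}$.*

*(b) If $\zeta\in V_h$ satisfies $a(\phi,\zeta)=(\phi,g)$ for all $\phi\in V_h$, then $\operatorname{dist}_V(\zeta,V_{h,0})\lesssim H\|g\|$.*

*Proof.* There are $O(h^{-d})$ subdomains. So (a) follows from (3.1) and Proposition 2 with exponent $\tau+d+2$.

For (b), the function $u=\bar\zeta$ solves $a(u,\phi)=(\bar g,\phi)$, so $\|u\|\le h^{-m}\|g\|$. Let $u_i^0\in V_i^0$ solve $a_i(u_i^0,\phi)=(\bar g,\phi)$ for all $\phi\in V_i^0$. Lemma 2 and Friedrichs' inequality give
$$\|\nabla u_i^0\|_{\Omega_i}+H^{-1}\|u_i^0\|_{\Omega_i}\lesssim H\|g\|_{\Omega_i}.$$
By (3.1) and finite overlap, $\|\sum_i\tilde R_i^Tu_i^0\|_V\lesssim H\|g\|$.

The remainders $u|_{\Omega_i}-u_i^0$ lie in $V_i^\partial$ and have norm $\lesssim h^{-m}\|g\|$. Part (a) with exponent $m+1$ therefore gives $\operatorname{dist}_V(u,V_{h,0})\lesssim H\|g\|$. The same holds for $\zeta$, since $V_{h,0}$ is closed under conjugation. ∎

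**Theorem 1 (Contractivity in rough media).** *Let Assumptions 1–3 hold, and let $V_{h,0}$ be given by (4.1). For each $\tau>0$ there are $C_*$ and $h_0$ such that, if $h\le h_0$ and the levels satisfy (5.10), then $A_0$ is invertible and*
$$\|I-B_{\rm hybrid}A\|_V\le h^\tau.$$
*The constants $C_*$ and $h_0$ depend only on $\tau$, $m$, $\nu$ and the data behind $\lesssim$.*

*Suppose in addition that $H\simeq k^{-1}$ and $h\ge k^{-r}$ for a fixed $r$. Then the smallest levels allowed by (5.10) give*
$$\dim V_{h,0}=O(k^2\log k)\quad(d=2),\qquad\dim V_{h,0}\le k^3e^{O(\sqrt{\log k})}\quad(d=3).$$

*Proof.* Suppose that $e\in V_h$ satisfies $a(e,v_0)=0$ for all $v_0\in V_{h,0}$. Lemma 5(b) with $g=e$ gives
$$\|e\|^2=a(e,\zeta)\lesssim H\|e\|_V\|e\|.$$
So $k\|e\|\lesssim c_0\|e\|_V$. For small $c_0$, (2.1) then yields $\|e\|_V^2\lesssim\Re a(e,e)$.

Taking $e\in V_{h,0}$ shows that $A_0$ is invertible. Taking $e=(I-Q_0)w$ and using $a(e,e)=a(e,w-v_0)$ shows that
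$$\|(I-Q_0)w\|_V\lesssim\operatorname{dist}_V(w,V_{h,0})\qquad\forall w\in V_h.$$
Combine this with (3.2), Lemma 2 and Lemma 5(a) with exponent $\tau+2$. We obtain $\|(I-B_{\rm hybrid}A)v\|_V\lesssim h^{\tau+1}\|v\|_V$, which gives the contraction bound for small $h$.

For the dimension, note that $L\lesssim\log k$. If $d=2$, there are $O(H^{-2})$ interior subdomains with $O(L)$ functions each. The other $O(H^{-1})$ subdomains have $e^{O(\sqrt L)}$ functions each, which is a lower-order contribution. If $d=3$, there are $O(H^{-3})$ subdomains with $e^{O(\sqrt L)}$ functions each. ∎

**Remark 1 (Trapping media).** Fix the mesh, the decomposition and the coefficients, and take $m=2d+\tau$ in Lemma 1. The contraction bound then holds without Assumption 2 for all $k\in[1,c_0/H]$ outside a set of measure $O(h^\tau)$.

**Remark 2 (Dirichlet data on all sides).** For $d=2$ one may keep the local problems of [9], which prescribe data on all of $\partial\Omega_i$. Use level $\log_2L+C_*$ on the artificial sides and the full fine trace space on the physical sides.

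In the proofs, let $V_i^0$ consist of the functions vanishing on all of $\partial\Omega_i$. The local equations are then real, and the edge space contains a level-$\ell$ space on the whole boundary. So Lemma 3, Proposition 1 and Case 1 of Lemma 4 apply with all four sides treated as artificial. In Proposition 2, let $v^\gamma$ still carry only the nodes on the artificial sides. Then $v^0\in W$, which is all that the last identity there needs.

The contraction bound therefore holds with one level on all artificial sides, and $\dim V_{h,0}=O(H^{-2}L+h^{-1})$.

## 6 Conclusion

In the plane, and under Assumptions 1–3, the EMs-HS iteration contracts for measurable coefficients with logarithmically many prescribed edge functions per interior subdomain. The analysis uses neither $H^2$ regularity nor a discrete maximum principle. The constants depend on the contrast $\Lambda$, and no numerical experiments are reported.

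Two questions remain open. The first is whether the level $\log_2L+O(1)$ also suffices for the space (4.1) on boundary subdomains, where the complex impedance term obstructs the ground state transform. The second concerns measurable diffusion tensors in three dimensions, where unique continuation can fail [21].
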